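# Counting the Rounds of the Buchberger Algorithm for Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Urbaniak, Weismantel and Ziegler compute a test set for a bounded integer program in inequality form with non-negative data by starting from the unit vectors and adding differences, round after round. We determine how many rounds are needed. Without reduction, $k\ge2$ rounds simulate the $(F_k+2)$-OPT heuristic, where $F_k$ is the $k$-th Fibonacci number, and this is best possible. Thus, for 0/1 programs of this type with $n\ge4$ variables, the worst case number of rounds until a test set is present is exactly the least $k$ with $F_k+2\ge n$. With reduction the exact threshold drops from $F_k+2$ to $k+1$. The worst case remains at least linear in $n$ if one reduces only after every $t$-th round, for fixed $t$. Finally, on suitable set packing problems all three variants of the algorithm run for exponentially many rounds before they stop.

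**Keywords:** integer programming, test sets, Buchberger algorithm, iterative improvement heuristics, Fibonacci numbers.

## 1 Introduction

The subject of this paper is the computation of test sets for programs

$$\text{(IP)}\qquad \max\{c^Tx:\ Ax\le b,\ 0\le x\le u,\ x\text{ integral}\}$$

with $A\in\mathbb N^{m\times n}$, $b\in\mathbb N^m$ and $c,u\in\mathbb N^n$. After deleting useless variables we may assume that all $c_i$ are positive and that all unit vectors $e_i$ are feasible. Every program below is of this type.

Conti & Traverso [3] showed that test sets can be obtained from Buchberger's algorithm [1], and Thomas [9] gave a geometric form of their method. Urbaniak, Weismantel & Ziegler [11] adapted it to fixed $b$ and $u$. Their algorithm starts with the unit vectors, and in each *round* it adds differences of the vectors found so far. Thomas & Weismantel [10] placed this algorithm in the framework of truncated Gröbner bases, which was developed further by Malkin [7].

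We ask after how many rounds a test set is present. This number is a primal counterpart of the Chvátal rank [2], which counts rounds of cutting planes. The question also arises from the proposal in [11] to interrupt the algorithm and use the current vectors for local search. The closest earlier result we know is [11, Prop. 4.1]: for 0/1 programs whose columns have pairwise intersecting supports, two rounds simulate the 3-OPT heuristic. It is also remarked in [11] that $k$ rounds may produce vectors of $\ell_1$-norm $2^k$, and that the most restrictive variant gains one unit of norm per round. This leaves open whether the guaranteed progress is linear or exponential.

We fix some notation. The linear order $\prec$ on $\mathbb Z^n$ compares objective function values and breaks ties by a term order, so it is invariant under translations. For $v\ne0$, the symbol $v^\succ$ stands for whichever of $v,-v$ is $\succ0$. The positive and negative parts of $v$ are $v^+$ and $v^-$. We call $v$ *admissible* if $-b\le Av\le b$ and $-u\le v\le u$. Every difference of feasible points is admissible. The Fibonacci numbers are $F_1=F_2=1$, $F_{k+1}=F_k+F_{k-1}$, and $\varphi=(1+\sqrt5)/2$.

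**Definition 1.1** Let $B$ be a set of integral vectors $v\succ0$. It *improves* a feasible point $x$ if $x+v$ is feasible for some $v\in B$. It is a *test set* if it improves every non-optimal feasible point. It *simulates $\lambda$-OPT* if it improves every feasible $x$ for which there is a feasible $y\succ x$ with $|y-x|_1\le\lambda$.

A set that simulates $|u|_1$-OPT is a test set. Our main results determine the largest $\lambda$ such that $k\ge2$ rounds simulate $\lambda$-OPT on every program (IP):

| rounds | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 12 | $k$ |
|---|---|---|---|---|---|---|---|---|---|
| without reduction | 3 | 4 | 5 | 7 | 10 | 15 | 23 | 146 | $F_k+2$ |
| with reduction | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 13 | $k+1$ |

So reducible vectors, although they are not needed in the test set, can shorten its derivation exponentially. These are statements about rounds only. The number of vectors handled in a round may be exponential.

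Section 2 recalls the three variants of the algorithm. Sections 3 and 4 prove the two rows of the table, and Section 4 also treats delayed reduction. In Section 5 we show that the algorithms may continue for exponentially many rounds after a test set has been found.

## 2 The three variants

We use the notion of reduction from [11]. A vector $v\succ0$ *reduces* $w$ if

$$v^+\le w^+,\qquad v^-\le w^-,\qquad (Av)^+\le(Aw)^+.$$

To *reduce $w$ by a set $B$* means to replace $w$ by $r-v$, as long as some $v\in B$ reduces some $r\in\{w,-w\}$. If the final vector is non-zero, we direct it to be $\succ0$ and call it the *remainder*. Up to a global sign, a remainder arises from $w$ by moving entries towards zero.

**Algorithm 2.1** (Urbaniak, Weismantel & Ziegler [11])

(1) Put $B_0:=\{e_1,\dots,e_n\}$.

(2) For $k=1,2,\dots$ carry out *round $k$*:

(2.1) Put $B:=B_{k-1}$ and enlarge $B$ according to the chosen variant.

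- *Variant I.* Add all admissible differences $v'-v$ of vectors $v\prec v'$ in $B_{k-1}$.
- *Variant II.* Reduce each of these differences by the current $B$, and add the remainder if there is one.
- *Variant III.* For $w\in B_{k-1}$ and $e_i\ne w$, add $v=(w-e_i)^\succ$ if it is admissible and no $v'\in B$ with $v'\le v$ reduces it.

(2.2) Put $B_k:=B$, and stop if $B_k=B_{k-1}$.

These are Algorithms 3.1, 3.7 and 3.10 of [11]. In keeping with the way iterations are counted there, a round pairs only vectors that were present when it began. Our results hold for every order of the pairs and every choice of reducing vectors. Once the algorithm has stopped we think of its last round as being repeated, so that $B_k$ is defined for all $k$.

## 3 The number of rounds without reduction

In this section $B_k$ refers to Variant I. If the algorithm could form sums as well as differences, it could build a vector from its two halves. But it can form a sum only by a detour through a larger vector, as in $v+v'=e-((e-v)-v')$. The detour costs rounds, and its intermediate vectors must be admissible. We organize these detours so that they stay inside the vector to be built.

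Let $v\ne0$ be a difference of feasible points. Write $v$ as a sum of $|v|_1$ vectors of the form $\pm e_i$. We call these summands *atoms* and regard them as distinct elements of a set $X$. For $I\subseteq X$ let $v_I$ be the sum of the atoms in $I$, and write $I+z$ for $I\cup\{z\}$. Since $A\ge0$, the points $v_I^+\le v^+$ and $v_I^-\le v^-$ are feasible. Hence every $v_I$ is admissible.

If $I\neq\emptyset$, then $v_I\ne0$, and we call $I$ *positive* or *negative* according as $v_I\succ0$ or $v_I\prec0$. Let $d(I)$ be the least $k$ with $v_I^\succ\in B_k$, or $\infty$ if there is none. Single atoms have $d=0$. For disjoint sets of opposite signs we have $v_I^\succ-v_J^\succ=\pm v_{I\cup J}$, and therefore

$$d(I\cup J)\le1+\max\{d(I),d(J)\}\qquad\text{if } I,J \text{ are disjoint and of opposite signs.}\tag{1}$$

**Definition 3.1** A *switch* is a pair $(I,z)$ with $\emptyset\ne I\subseteq X$ and $z\in X\setminus I$ such that $I$ and $I+z$ have opposite signs. These two sets are its *members*, and $|I|$ is its *size*.

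In a switch, $z$ has the sign of $I+z$. From (1) and from $v_{I+z}^\succ-z^\succ=\pm v_I$ we get

$$d(I+z)\le d(I)+1\qquad\text{and}\qquad d(I)\le d(I+z)+1.\tag{2}$$

The idea is to split a switch into two smaller ones. Of the larger we accept whichever member is found first. For the smaller we spend one more round to have both members, so that we can choose the sign required in (1). The next lemma provides the splitting.

**Lemma 3.2** *Let $I$ be positive and $1\le f<|I|$. Then $I$ has a partition of one of the following kinds, with $|J|=f$ in each case:*

(a) *$I=J\cup J'$, where $J$ and $J'$ are positive;*

(b) *$I=J\cup\{a\}\cup J'$, where $(J,a)$ and $(J',a)$ are switches;*

(c) *$I=J\cup\{a\}\cup J'$, where $J$ is negative, $J+a$ is positive, and $J'$ is positive or empty.*

**Proof.** Sort the atoms of $I$ with respect to $\prec$. Let $J_0$ consist of the first $f$ atoms and $J_1$ of the last $f$. If $J_0$ is positive, then its last atom and all later atoms are positive, and we have (a). So assume that $J_0$ is negative. The set $J_1$ is positive, since otherwise all earlier atoms, and hence $I$, would be negative.

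Pass from $J_0$ to $J_1$ inside $I$ by alternately adding and deleting an atom. At some step the sign changes. This gives a switch $(J,a)$ of size $f$ with $J+a\subseteq I$. Put $J':=I\setminus(J+a)$.

If $J$ is positive, then $J+a$ is negative, so its complement $J'$ in $I$ is positive. If $J'+a$ is positive, the parts $J$ and $J'+a$ give (a). Otherwise we have (b).

If $J$ is negative, then both $J+a$ and $J'+a$ are positive. We have (b) if $J'$ is negative, and (c) otherwise. □

In case (b) both $J$ and $J'$ have the sign opposite to that of $a$. Thus each member of $(J,a)$ has as its complement in $I$ a member of $(J',a)$ of the opposite sign, and (1) applies to these two sets.

**Proposition 3.3** *Let $k\ge0$. In a switch of size at most $F_{k+1}$, one member has $d\le k$, and both members have $d\le k+1$.*

**Proof.** By (2) it suffices to prove the first assertion. It is clear for $k\le1$, where the size is $1$. Let $k\ge2$, put $f:=F_k$ and $g:=F_{k-1}$, and call a set *known* if it has $d\le k-1$. By induction, every switch of size at most $f$ has a known member, and both members of every switch of size at most $g$ are known.

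Consider a switch $(I,z)$ with $f<|I|\le f+g$. The rules (1), (2) and the proof of Lemma 3.2 are symmetric in the two signs, so we may assume that $I$ is positive and $I+z$ is negative. We apply Lemma 3.2.

*Case* (a). Here $|J'|\le g$. The sets $J+z$ and $J'+z$ arise from $I+z$ by deleting a positive set, so they are negative. Hence $(J,z)$ and $(J',z)$ are switches. One of $J$, $J+z$ is known. We combine it with the known set $J'+z$ or $J'$, respectively, and (1) gives $d(I+z)\le k$.

*Case* (b). One member of $(J,a)$ and both members of $(J',a)$ are known. Hence $d(I)\le k$.

*Case* (c). Here $|J'|\le g-1$. The set $J'+a$ is positive, because it arises from $I$ by deleting the negative set $J$. The set $J'+z$ is negative, because it arises from $I+z$ by deleting the positive set $J+a$. Moreover $J'+z$ is known, being a single atom or a member of the switch $(J',z)$.

One member of the switch $(J,a)$ is known. If $J+a$ is known, we combine it with $J'+z$ and get $d(I+z)\le k$. Otherwise the negative set $J$ is known, and we consider the sign of $J'+a+z$.

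- If it is negative, then $(J'+a,z)$ is a switch of size at most $g$. So the positive set $J'+a$ is known, and $d(I)\le k$.
- If it is positive, then $(J'+z,a)$ is a switch of size at most $g$. So the positive set $J'+a+z$ is known, and $d(I+z)\le k$. □

If only the larger member is wanted, there is room for one more atom.

**Proposition 3.4** *Let $k\ge2$. Every switch $(I,z)$ of size at most $F_k+1$ satisfies $d(I+z)\le k$.*

**Proof.** By Proposition 3.3 we may assume $|I|=F_k+1$, and again that $I$ is positive.

For $k=2$ let $I=\{a,a'\}$. If these atoms have opposite signs, we form $I$ and then $I+z$ by (1). If both are positive, we form the negative set $\{a,z\}$ and then $I+z$.

Let $k\ge3$, and put $f:=F_{k-1}$ and $g:=F_{k-2}$. Then $1\le g\le f$ and $|I|=f+g+1$. Apply Lemma 3.2. In case (b) we have $|J'|=g$. By Proposition 3.3, one member of $(J,a)$ and both members of $(J',a)$ have $d\le k-2$. Hence $d(I)\le k-1$ and $d(I+z)\le k$.

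In case (a) the set $I$ is split into two positive sets of sizes $f$ and $g+1$. In case (c) it is split into the positive sets $J'$ and $J+a$, of sizes $g$ and $f+1$. In both cases we can name the parts $K,K'$ so that $|K|\le f$ and $|K'|\le f+1$. As before, $(K,z)$ and $(K',z)$ are switches. Proposition 3.3 gives $d(K)\le k-1$, and induction gives $d(K'+z)\le k-1$. Now (1) yields $d(I+z)\le k$. □

We return to the integer program. Let $x\prec y$ be feasible with $|y-x|_1\le F_k+2$, and put $v:=y-x$. As long as there is an $i$ with $v_i>0$ and $v-e_i\succ0$, replace $v$ by $v-e_i$. This decreases the norm and preserves $0\le x+v\le y$, so $x+v$ stays feasible.

If the final $v$ is a unit vector, it lies in $B_0$. Otherwise let $X$ be its set of atoms, and let $z\in X$ be positive. Since no further replacement is possible, $X\setminus\{z\}$ is negative. So $(X\setminus\{z\},z)$ is a switch of size at most $F_k+1$, and $v\in B_k$ by Proposition 3.4. This establishes our main result.

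**Theorem 3.5** *Let $k\ge2$, and let $x\prec y$ be feasible points of (IP) with $|y-x|_1\le F_k+2$. Then the set $B_k$ of Variant I contains a vector $v$ with $0\le x+v\le y$. In particular, $B_k$ simulates $(F_k+2)$-OPT, and it is a test set if $|u|_1\le F_k+2$.*

The number $F_k+2$ cannot be increased for any $k\ge2$.

**Example 3.6** Let $k\ge2$, $n\ge F_k+3$ and $r:=n-2$. Write $\beta(x):=x_1+x_2$ and $\sigma(x):=x_3+\dots+x_n$, and consider

$$\max\{(2r-1)\beta(x)+2\sigma(x):\ rx_1+\sigma(x)\le r,\ \ rx_2+\sigma(x)\le r,\ \ x\in\{0,1\}^n\}.$$

The only feasible point better than $e_3+\dots+e_n$ is $e_1+e_2$. So every test set contains a vector with $\beta=2$. We claim that for $1\le j\le k-1$ every $v\in B_j$ satisfies

$$\beta(v)=0,\ \ 0\le\sigma(v)\le F_j\qquad\text{or}\qquad\beta(v)=1,\ \ -F_{j+1}\le\sigma(v)\le0.$$

For $j=1$ this follows from $2r-1>2$. Suppose it holds for some $j\le k-2$. A difference of two vectors of the same kind has $\beta=0$ and $|\sigma|\le F_{j+1}$, and it has $\sigma\ge0$ when directed to be $\succ0$. A vector of the second kind minus one of the first kind has $\beta=1$ and $-F_{j+2}\le\sigma\le0$. This difference is already $\succ0$, since $F_{j+2}\le F_k\le r-1$. The claim follows.

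Consequently all vectors in $B_k$ have $|\beta|\le1$, and $B_k$ is not a test set.

**Corollary 3.7** *Over all 0/1 programs (IP) with $n\ge4$ variables, the largest number of rounds that Variant I needs to reach a test set is the least $k$ with $F_k+2\ge n$. This number is $\log_\varphi n+O(1)$, and it is attained with two constraints.* □

The theorem also determines the number of rounds for each individual program up to a constant factor.

**Corollary 3.8** *For a program (IP), let $\rho$ be the least $k$ for which the set $B_k$ of Variant I is a test set. Let $\lambda$ be the least number such that every non-optimal feasible point has a better feasible point within $\ell_1$-distance $\lambda$. Then*

$$\log_2\lambda\le\rho<\log_\varphi\lambda+3.$$

*If the entries of $A$ are at most $\Delta\ge1$, then $\rho<m\log_\varphi(2m\Delta+1)+3$, independently of $n$, $b$, $c$ and $u$.*

**Proof.** The vectors in $B_k$ have norm at most $2^k$, which gives the lower bound. The upper bound follows from Theorem 3.5 and $F_k\ge\varphi^{k-2}$.

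For the last assertion we use the bound of Eisenbrand, Hunkenschröder & Klein [4] on Graver bases. It says that if an integral matrix has $m$ rows and entries of absolute value at most $\Delta$, then every integral vector in its kernel is a sign-compatible sum of integral kernel vectors of $\ell_1$-norm at most $(2m\Delta+1)^m$. For feasible $x\prec y$, apply this to the matrix $A$ extended by slack columns and to the vector $(y-x,\,Ax-Ay)$. Some summand $(w,-Aw)$ has $w\succ0$, and $x+w$ is feasible by sign-compatibility. Hence $\lambda\le(2m\Delta+1)^m$. □

## 4 The effect of reduction

Now let $B_k$ refer to Variant II. For the upper bound we follow the path argument of [11] and keep track of lengths. A sequence of feasible points $x=x^0,\dots,x^l=y$ is a *$k$-path* if its steps lie in $B_k\cup-B_k$ and their norms add up to $|y-x|_1$. The points of such a path are distinct. We claim:

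*If $x\ne y$ are feasible and $|y-x|_1\le k+1$, then they are joined by a $k$-path whose $\prec$-smallest point is $x$ or $y$.*

This is clear for $k=0$, so let $k\ge1$. There is a $(k-1)$-path from $x$ to $y$, by unit steps through their componentwise minimum. Choose a $(k-1)$-path whose smallest point $x^i$ is as large as possible. We are done unless $0<i<l$.

If $|x^{i+1}-x^{i-1}|_1\le k$, then by induction we can replace the two steps at $x^i$ by a $(k-1)$-path of the same total norm all of whose points are $\succ x^i$. This contradicts our choice. Hence $l=2$, and both $x-x^1$ and $y-x^1$ lie in $B_{k-1}$. Their difference $\pm(y-x)$ is admissible, so it is reduced in round $k$.

We follow this reduction with two feasible points $x',y'$, initially $x$ and $y$. If $v$ reduces $y'-x'$, we replace $x'$ by $x'+v\succ x'$. The new point lies componentwise between $x'$ and $y'$, and it is feasible because

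$$A(x'+v)\le Ax'+(Ay'-Ax')^+\le b.$$

If $v$ reduces $x'-y'$, we likewise replace $y'$ by $y'+v$. Each step decreases $|y'-x'|_1$ by $|v|_1$. At the end the two points coincide or differ by the remainder, which lies in $B_k$. The two increasing sequences together form the required path, and the claim is proved.

If $x\prec y$, the first step of such a path improves $x$. This gives the first half of the following theorem.

**Theorem 4.1** *For every program (IP), the set $B_k$ of Variant II simulates $(k+1)$-OPT. In particular, it is a test set for $k\ge|u|_1-1$. Conversely, for every vector $u$ of positive integers with $u_n=1$ and $|u|_1\ge3$, there is a knapsack problem with upper bounds $u$ for which no $B_k$ with $k<|u|_1-1$ is a test set.*

**Proof.** For the second half put $r:=|u|_1-1$ and consider

$$\max\Big\{(r+1)x_n+\sum_{i<n}x_i:\ rx_n+\sum_{i<n}x_i\le r,\ 0\le x\le u,\ x\text{ integral}\Big\}.$$

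The only feasible point better than $u-e_n$ is $e_n$. So every test set contains a vector $v$ with $v_n=1$ and $|v^-|_1=r$.

The set $B_1$ consists of unit vectors and differences of two unit vectors. It contains $(e_i-e_j)^\succ$ for all distinct $i,j<n$, since no unit vector reduces $\pm(e_i-e_j)$. Let $w\ne0$ with $w_n=0$. If $w$ has entries of both signs, one of these differences reduces $w$ or $-w$. Otherwise a unit vector does. Hence all vectors added after the first round have a non-zero last entry.

We show that for $1\le k\le r$, every $v\in B_k$ with $v_n\ne0$ has $v_n=1$ and $|v^-|_1\le k$. This holds for $k=1$. A vector added in round $k\ge2$ is the remainder of some $\pm(v-v')$ with $v,v'\in B_{k-1}$, $v_n=1$ and $v'_n=0$. Then $v'\in B_1$, so $|(v-v')^-|_1\le k$. Let $w$ be the remainder, with its sign chosen so that $w_n=1$. Then $|w^-|_1\le k$, and $c^Tw\ge r+1-k>0$. Thus $w$ is the vector that is added, which completes the induction. □

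For $n=k+2$ and $u=\mathbf 1$ we see that $k\ge1$ rounds need not simulate $(k+2)$-OPT. For $n=2$ we see that Variant II may need a number of rounds that is exponential in the encoding length. Variant III also cannot guarantee more than $(k+1)$-OPT, since its vectors gain at most one unit of norm per round.

One might hope to keep the logarithmic bound by reducing only from time to time.

**Algorithm 4.2** "Delayed reduction", with a parameter $t\ge1$

(1) Put $B:=\{e_1,\dots,e_n\}$.

(2) Repeat the following *phase*:

(2.1) Starting from $B$, carry out $t$ rounds of Variant I, and call the result $B'$.

(2.2) Take the vectors of $B'\setminus B$ in the order in which they were found. Reduce each by the current $B$, and add the remainder to $B$ if there is one.

**Theorem 4.3** *For every $n\ge2$ there is a weighted stable set problem on the path with $n$ nodes such that, for every $t\ge1$, neither $B$ nor $B'$ is a test set in any phase $h<n/2^{t+1}$ of Algorithm 4.2.*

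**Proof.** Take $u=\mathbf 1$, the constraints $x_i+x_{i+1}\le1$, and the weights $c_1=n$ and $c_i=2(n-i)+3$ for $i\ge2$. Give the edge $\{i,i+1\}$ the value $n+1-i\ge2$. The weight of a stable set is then the total value of the edges it covers, plus $1$ if it contains the node $n$. Only the set of odd nodes and the set of even nodes cover all edges. Hence these are the two best solutions, and every test set contains a vector with support $\{1,\dots,n\}$.

A vector in $\{0,\pm1\}^n$ is admissible if and only if no two consecutive entries are equal and non-zero. Remainders inherit this property. The differences from the very first round are processed first, and their remainders have at most two non-zero entries. Among these differences, the vectors $e_i-e_{i+1}\succ0$ with $2\le i<n$ cannot be reduced, so they enter $B$.

Every later remainder $w$ has a support of the form $\{1,\dots,j\}$. Otherwise, after changing the sign of $w$ if necessary, there is an $i\ge2$ with $w_{i-1}=0$ and $w_i=1$. If $i=n$ or $w_{i+1}=0$, then $e_i$ reduces $w$. If $w_{i+1}=-1$, then $e_i-e_{i+1}$ reduces $w$. Both are impossible for a remainder.

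Suppose that at the start of phase $h$ each vector in $B$ has at most two non-zero entries or is supported in $\{1,\dots,(h-1)2^{t+1}\}$. This is true for $h=1$. A vector in $B'$ is a signed sum of at most $2^t$ vectors in $B$, so it has at most $2^{t+1}$ non-zero entries outside this range. If its support contains $\{1,\dots,j\}$, then $j\le h2^{t+1}$. Hence the hypothesis carries over to the next phase, and a vector of full support can occur in phase $h$ only if $n\le h2^{t+1}$. □

Thus a fixed $t$ leaves the worst case at least linear in $n$. A polylogarithmic number of phases requires $t\ge\log_2n-O(\log\log n)$, which is of the same order as the whole computation in Section 3.

## 5 The stopping rule

Algorithm 2.1 stops when a round finds nothing new. This may happen long after a test set is present, because an admissible vector need not be a difference of feasible points. That such relaxed truncation tests produce superfluous vectors is well known, see [7]. We show that they can also produce exponentially many superfluous rounds. The construction makes the algorithm walk through the reflected Gray code. Exponentially long walks in the solution graphs of short Boolean formulas are a familiar device, see Gopalan et al. [5].

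**Theorem 5.1** *For every $L\ge1$ there is a set packing problem with $n=10L+2$ variables, $O(n^2)$ constraints and weights in $\{2,3\}$ on which each of the Variants I, II and III runs for at least $2^L$ rounds. For Variants I and II the set $B_3$ is already a test set.*

**Proof.** Let $M$ be the union of disjoint *groups* $M_1,\dots,M_L$ of five indices each. The 0/1 variables are $p$, $q$, and $s_i,t_i$ for $i\in M$. The variable $q$ has weight $3$, and all others have weight $2$. We require each of the following sums to be at most $1$:

(i) $\xi+\eta$, for each variable $\xi$ among $p$ and the $s_i$, and each variable $\eta$ among $q$ and the $t_j$;

(ii) $s_i+s_j+q$ and $t_i+t_j+p$, for $i\ne j$;

(iii) $s_i+t_i+q$ for each $i$, and $\sum_{i\in M}(s_i+t_i)$;

(iv) for $\ell\ge2$ and all $i,i'\in M_\ell$, not necessarily distinct: $s_i+t_{i'}+t_j+p$ for $j\in M_{\ell-1}$, and $s_i+t_{i'}+s_j$ for $j\in M_1\cup\dots\cup M_{\ell-2}$.

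By $p+q\le1$ and (iii), a feasible point has at most two non-zero entries. So feasible points have distance at most $4$, and the assertion about $B_3$ follows from Theorems 3.5 and 4.1.

*The admissible vectors.* A vector in $\{0,\pm1\}^n$ is admissible if and only if all the sums (i)–(iv) lie in $[-1,1]$. Call an admissible vector with $(p,q)=(1,-1)$ a *state*. For a vector with these two entries, (i) says that $s$ and $-t$ are the incidence vectors of sets $S,T\subseteq M$. Then (ii) holds automatically, and (iii) says that $T\subseteq S$ and $|S\setminus T|\le1$.

Call a group *empty* if it misses $S$, *full* if it is contained in $T$, and *open* otherwise. Then (iv) says precisely that for $\ell\ge2$ the group $M_\ell$ may be open only if $M_{\ell-1}$ is full and all groups before $M_{\ell-1}$ are empty. In particular, at most one group is open.

Writing $0$, $1$, $*$ for empty, full and open groups, we assign to each state a vertex or an edge of the cube $[0,1]^L$. The edges permitted by our rule form a Hamiltonian path from $(0,\dots,0)$ to $(0,\dots,0,1)$. Indeed, the graph for $L$ consists of two copies of the graph for $L-1$, joined at their last vertices. Number the vertices along this path by $0,\dots,2^L-1$, and give each edge the mean of the numbers of its ends. This defines the *position* of a state.

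Call a vector *short* if at most two of its entries $s_i$ are non-zero. Every admissible vector with $(p,q)\ne\pm(1,-1)$ is short. For $q=0$ this follows from (ii). Otherwise we may assume $q=-1$. Then (i) gives $p=0$ and $s\ge0$, (ii) gives $\sum t_i\ge-1$, and (iii) gives $\sum s_i\le2$.

*States cannot be reduced.* A state has objective value $-1$ if $S=T$, and $+1$ otherwise. Let $r$ be a state or the negative of one, and let $v\succ0$ reduce $r$. Some entry $v_\xi=r_\xi$ equals $1$. Whenever $r_\eta=-1$, the sum $\xi+\eta$ occurs in (i) and vanishes at $r$, so $(Av)^+\le(Ar)^+$ forces $v_\eta=-1$. Hence $r-v\ge0$. Since $c^T(r-v)\le1$ and all weights are at least $2$, we get $v=r$.

Thus in every variant a difference that is a state up to sign is added unchanged, unless it is already present. All other vectors that enter $B$ are short.

*The end of the path is reached.* The state with $S=T=\emptyset$ is found, up to sign, in the first round. Suppose that $w$ and $w+e$ are states, where $e$ is a unit vector. Then $w\prec0\prec w+e$. Each of the vectors $-w$ and $w+e$ arises from the other by subtracting $e$ and redirecting. So in all three variants the final set contains both or neither.

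We can traverse any edge of the path by such unit steps. To fill a group, put its elements one at a time first into $S$ and then into $T$. To empty a group, reverse these steps. Hence the final set contains, up to sign, the state of position $2^L-1$.

*The end is not reached early.* We show that a state contained in $B_k$ up to sign has position at most $k-\frac12$. There is no such state for $k=0$. A state $w$ found in round $k$ is a sum $w'+w''$ of two vectors in $B_{k-1}\cup-B_{k-1}$. Their $p$-entries are $1$ and $0$, say in this order. So $w''$ is short, and $w'$ is short or a state.

If both are short, then $w$ has $|S|\le4$. No group is full, and the position of $w$ is at most $\frac12$. If $w'$ is a state, then the sets $S$ of $w$ and $w'$ differ in at most two elements. No group is empty for one of them and full for the other, so their faces of the cube meet. Hence their positions differ by at most $1$.

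It follows that position $2^L-1$ is not reached before round $2^L$. □

In particular, the remark in [11] that Variant III finds vectors in the order of increasing norm does not apply to all vectors in its output.

## Conclusions

For programs of the form (IP), the algorithm without reduction reaches a test set within $\log_\varphi|u|_1+O(1)$ rounds, while the algorithm with reduction may need $|u|_1-1$. Both bounds are sharp and are known in advance, so they can replace the original stopping rule. By Theorem 5.1 this may save exponentially many rounds.

Two questions remain open. Example 3.6 uses two constraints, and we do not know the exact threshold of Variant I for knapsack problems. Also, Theorem 5.1 relies on admissible vectors that connect no feasible points. We do not know whether Variant I stops after polynomially many rounds on 0/1 programs if it keeps only differences of feasible points.
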